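\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,natbib}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{A short proof of existence and uniqueness of K-optimal equidistant
designs for shifted Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a linear trend is observed in Ornstein-Uhlenbeck noise at $n$ equally
spaced time points, the experimenter has to choose the step size. Baran showed
that the determinant of the information matrix increases with the step, that
its condition number attains a minimum, and that for $n=2$ the minimum point is
the only positive root of an explicit equation. We give a short, self-contained
proof of these results, in which both criteria are controlled by one
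increasing, log-concave function. The argument needs no case distinctions and
gives uniqueness for every $n\geq 2$. It also shows that K-optimal equidistant
grids exist for Ornstein-Uhlenbeck sheets.

\bigskip
\noindent{\em Key words and phrases:\/} condition number, D-optimality,
K-optimality, log-concavity, Ornstein-Uhlenbeck process
\end{abstract}

\section{Introduction}
\label{sec:intro}

Measurements taken close together in time or space tend to be correlated, so
the quality of a fitted trend depends on how the observations are spaced.
Optimal design theory compares sampling schemes through a function of the Fisher
information matrix (FIM) on the unknown parameters \citep[see, e.g.,][]{puk}.
The D-criterion asks for a large determinant. For errors forming an
Ornstein-Uhlenbeck (OU) process it was studied by \citet{ks} and \citet{zba} in
the case of a constant trend, and by \citet{dkp} for linear and quadratic
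trends. The K-criterion of \citet{yz} asks for a small condition number;
see \citet{rz} and \citet{myz} for further results with uncorrelated errors.

\citet{baran} introduced the K-criterion to models with OU errors. His main
result, contained in Theorems 2.2 and 2.3 of that paper, concerns a linear trend
observed at $n$ equidistant points: no step size is D-optimal, a K-optimal step
size exists, and for $n=2$ it is unique and solves an explicit equation. His
proof, the only earlier one we know of, treats the determinant separately for
$n=2$, $n=3$ and $n\geq 4$, and obtains existence from the limits of a rational
expression in the step size and its exponential. The uniqueness part uses five
auxiliary exponential polynomials. It rests on the monotonicity and concavity of
the quotient of two of them, a calculation which is not displayed, and on a
separate sign analysis of the other three.

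In the present paper we reprove both theorems with the help of a single function
$v$ of the step size. The assertions on the determinant and on existence follow
because $v$ increases from $0$ to $\infty$. The key to uniqueness is the
log-concavity of $v$, which comes down to the inequality $\sinh u>u$. This
argument works for all $n$ at once; to our knowledge, uniqueness for $n\geq 3$
has not been proved before.

The tools with which we compute the FIM are classical. We whiten the errors as
in \citet{pw}, write the resulting quadratic form as a discrete analogue of the
reproducing kernel norm of the OU process \citep{parzen}, and centre the time
variable. Closed forms for the variances of trend estimators under first order
autoregressive errors are also well known \citep[see, e.g.,][]{chipman,ll}, and
Lemma \ref{lem:fim} below is a rearrangement of formula (2.8) of \citet{baran}.
Our contribution is the use made of this rearrangement. All proofs, including
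that of the lemma, are given in full in the Appendix.

\section{Ornstein-Uhlenbeck processes with linear trend}
\label{sec:process}

Let
\begin{equation}
\label{model}
Y(s)=\alpha_0+\alpha_1s+U(s),\qquad
{\mathsf E}\,U(s)U(t)=\e^{-\beta|s-t|},
\end{equation}
where $U$ is a centred Gaussian process and $\beta>0$ is known. Giving $U$ any
other known variance would multiply the FIM by a constant and leave the theorems
below unchanged. Fix $n\geq 2$ and observe $Y$ at the points
$0,d,\ldots,(n-1)d$, where $d>0$. The FIM on $(\alpha_0,\alpha_1)$ is
\begin{equation*}
\mathcal I(d)=HC^{-1}H^{\top},\qquad
H:=\begin{bmatrix}1&1&\cdots&1\\0&d&\cdots&(n-1)d\end{bmatrix},\qquad
C:=\big(\e^{-\beta d|i-j|}\big)_{i,j=0}^{n-1}.
\end{equation*}
A step size is D-optimal if it maximizes $\mathcal D(d):=\det\mathcal I(d)$, and
K-optimal if it minimizes the ratio $\mathcal K(d)\geq 1$ of the largest
eigenvalue of $\mathcal I(d)$ to the smallest. Following \citet{baran}, we may
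replace $\mathcal K$ by
\begin{equation*}
\mathcal R:=\frac{(\tr\,\mathcal I)^2}{\det\mathcal I}
=\mathcal K+2+\frac1{\mathcal K},
\end{equation*}
which is a strictly increasing function of $\mathcal K$.

\begin{lem}
\label{lem:fim}
Put $k:=n-1$, $c:=kd/2$ and $\tau:=\tanh(\beta d/2)$. Then
\begin{equation}
\label{fim}
\mathcal I(d)=(1+k\tau)\begin{bmatrix}1&c\\c&c^2+v\end{bmatrix},
\quad\text{where}\quad
v:=\frac{kd^2}{12}\,h,\quad
h:=\frac3\tau+\frac{(k^2-1)\tau}{1+k\tau}.
\end{equation}
\end{lem}

Thus, up to a scalar, the FIM is the moment matrix of a distribution with mean
$c$ and variance $v$, and the objective functions are
\begin{equation}
\label{crit}
\mathcal D=(1+k\tau)^2v\qquad\text{and}\qquad
\sqrt{\mathcal R}=\frac{1+c^2+v}{\sqrt v}.
\end{equation}

\subsection{Optimality of equidistant designs}

The first statement is Theorem 2.2 of \citet{baran}.

\begin{thm}
\label{thm:exist}
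In model \eqref{model}, for every $n\geq 2$ and $\beta>0$ the determinant
$\mathcal D(d)$ is strictly increasing on $(0,\infty)$, while $\mathcal R(d)$
and $\mathcal K(d)$ attain a global minimum there.
\end{thm}

The case $n=2$ of the next statement contains Theorem 2.3 of \citet{baran}.

\begin{thm}
\label{thm:unique}
In model \eqref{model}, for every $n\geq 2$ and $\beta>0$ there is exactly one
K-optimal step size $d_{opt}$. The function $\mathcal K$ is strictly decreasing
on $(0,d_{opt}]$ and strictly increasing on $[d_{opt},\infty)$. If $n=2$, then
$d_{opt}$ is the only positive root of
\begin{equation}
\label{twopoint}
(d^2-2)\e^{3\beta d}+2(\beta d+1)\e^{2\beta d}
-(\beta d^3+d^2+2\beta d-2)\e^{\beta d}-2=0.
\end{equation}
\end{thm}

\section{Ornstein-Uhlenbeck sheets with linear trend}
\label{sec:sheet}

The function $v$ also governs the planar model
\begin{equation}
\label{sheet}
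\begin{split}
Y(s,t)&=\alpha_0+\alpha_1s+\alpha_2t+U(s,t),\\
{\mathsf E}\,U(s_1,t_1)U(s_2,t_2)&=\e^{-\beta|s_1-s_2|-\gamma|t_1-t_2|},
\end{split}
\end{equation}
where $U$ is a centred Gaussian field and $\beta,\gamma>0$ are known. For
$n,m\geq 2$ and $d,\delta>0$, observe $Y$ on the grid
$\{(id,j\delta):0\leq i<n,\ 0\leq j<m\}$. Write $\mathcal D(d,\delta)$ and
$\mathcal K(d,\delta)$ for the determinant and the condition number of the FIM
on $(\alpha_0,\alpha_1,\alpha_2)$.

\begin{thm}
\label{thm:sheet}
In model \eqref{sheet}, $\mathcal D(d,\delta)$ is strictly increasing in each
variable, while $\mathcal K(d,\delta)$ attains a global minimum on
$(0,\infty)^2$.
\end{thm}

The assertion on $\mathcal D$ is Theorem 3.3 of \citet{baran}. His Example 3.4
gives numerical evidence for the assertion on $\mathcal K$ in the case $n=m=2$,
$\beta=0.2$, $\gamma=0.3$.

\section{Conclusions}

For a linear trend in OU noise, the contrast between D- and K-optimal
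equidistant sampling can be read off from \eqref{crit}. The determinant grows
with $v$, whereas the condition number is large both when $v$ is small and when
$v$ is large. The K-optimal step size is unique for every sample size, and it
can be computed by bisection, since the function $\Phi$ in \eqref{deriv} is
monotone. For sheets we have proved existence only, and we make no claim about
uniqueness.

\appendix
\section{Appendix}

Throughout, primes denote derivatives with respect to $d$.

\subsection{Proof of Lemma \ref{lem:fim}}

Let $p:=\e^{-\beta d}=(1-\tau)/(1+\tau)$ and $U_i:=U(id)$. The variables $U_0$
and $(U_i-pU_{i-1})/\sqrt{1-p^2}$, $i=1,\ldots,k$, are uncorrelated with unit
variance. The matrix $B$ of this transformation therefore satisfies
$BCB^{\top}=I$, that is, $C^{-1}=B^{\top}B$. Hence, for
$f=(f_0,\ldots,f_k)^{\top}$,
\begin{align*}
f^{\top}C^{-1}f
&=f_0^2+\sum_{i=1}^k\frac{(f_i-pf_{i-1})^2}{1-p^2}
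=f_0^2+\sum_{i=1}^k\frac{\big(\tau(f_i+f_{i-1})+(f_i-f_{i-1})\big)^2}{4\tau}\\
&=\frac{f_0^2+f_k^2}2+\tau\sum_{i=1}^k\Big(\frac{f_i+f_{i-1}}2\Big)^2
+\frac1{4\tau}\sum_{i=1}^k(f_i-f_{i-1})^2,
\end{align*}
because the mixed terms $(f_i^2-f_{i-1}^2)/2$ telescope. Take
$f=H^{\top}(\alpha_0,\alpha_1)^{\top}$, so that $f_i=a+\alpha_1(id-c)$ with
$a:=\alpha_0+c\alpha_1$. The $k$ centred midpoints $(i-1/2)d-c$ have sum $0$ and
sum of squares $k(k^2-1)d^2/12$. Thus
\begin{equation}
\label{form}
f^{\top}C^{-1}f
=(1+k\tau)a^2+\frac{kd^2}{12}\Big(3k+(k^2-1)\tau+\frac3\tau\Big)\alpha_1^2
=(1+k\tau)\big(a^2+v\alpha_1^2\big),
\end{equation}
which is the quadratic form of the matrix in \eqref{fim}. \proofend

\subsection{Proof of Theorem \ref{thm:exist}}
\label{app:exist}

As a function of $d\geq 0$, $\tau$ is strictly increasing, concave and zero at
the origin, so $d/\tau$ is increasing. Therefore
\begin{equation*}
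\frac vd=\frac k{12}\Big(\frac{3d}\tau+(k^2-1)\,d\,\frac\tau{1+k\tau}\Big)
\end{equation*}
is positive and increasing. It follows that $v'\geq v/d>0$ and that $v$ runs
from $0$ to $\infty$ as $d$ does. By \eqref{crit}, $\mathcal D$ is strictly
increasing, and $\sqrt{\mathcal R}\geq v^{-1/2}+v^{1/2}\to\infty$ both as
$d\to 0$ and as $d\to\infty$. Being continuous, $\mathcal R$ attains its
minimum, and so does $\mathcal K$. \proofend

\subsection{Proof of Theorem \ref{thm:unique}}

Put $y:=v/v'$. Differentiating \eqref{crit}, with $c^2=k^2d^2/4$, gives
\begin{equation}
\label{deriv}
\big(\sqrt{\mathcal R}\,\big)'=\frac{v'}{2v^{3/2}}\,(\Phi-1),
\qquad\text{where}\qquad \Phi:=v+k^2d\Big(y-\frac d4\Big).
\end{equation}
We claim that each of the three terms of
\begin{equation*}
\Phi'=v'+k^2\Big(y-\frac d2\Big)+k^2d\,y'
\end{equation*}
is positive. For the first this was shown in \ref{app:exist}. For the second,
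\begin{equation*}
h'=\Big(\frac{k^2-1}{(1+k\tau)^2}-\frac3{\tau^2}\Big)\tau'<0,
\qquad\text{so}\qquad 0<\frac1y=\frac2d+\frac{h'}h<\frac2d.
\end{equation*}
For the third, note that $\tau/(1+k\tau)$ is concave in $d$, being an increasing
concave function of the concave function $\tau$. Writing $u:=\beta d/2$, so that
$1/\tau=\coth u$, we get
\begin{equation*}
h''\leq\Big(\frac3\tau\Big)''
=\frac2{d^2}\Big(\frac u{\sinh u}\Big)^2\,\frac3\tau<\frac{2h}{d^2}.
\end{equation*}
Consequently,
\begin{equation*}
\Big(\frac1y\Big)'=(\log v)''
=-\frac2{d^2}+\frac{h''}h-\Big(\frac{h'}h\Big)^2<0,
\end{equation*}
that is, $y'>0$. This proves the claim, so $\Phi$ is strictly increasing. By
Theorem \ref{thm:exist} a minimum point $d_{opt}$ exists, and $\Phi(d_{opt})=1$
by \eqref{deriv}. Hence the derivative in \eqref{deriv} is negative for
$d<d_{opt}$ and positive for $d>d_{opt}$, as required.

It remains to write out the equation $\Phi=1$ for $n=2$. With $x:=\beta d$ and
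$z:=\e^x$ we then have
\begin{equation*}
v=\frac{d^2}4\cdot\frac{z+1}{z-1},\qquad
\frac1y=(\log v)'=\frac2d\cdot\frac{z^2-1-xz}{z^2-1},
\end{equation*}
and therefore
\begin{equation*}
\Phi=\frac{d^2}2\Big(\frac1{z-1}+\frac{z^2-1}{z^2-1-xz}\Big)
=\frac{d^2z(z^2-1-x)}{2(z-1)(z^2-1-xz)}.
\end{equation*}
The denominator is positive because $y>0$, and the numerator minus the
denominator is the left-hand side of \eqref{twopoint}. \proofend

\subsection{Proof of Theorem \ref{thm:sheet}}

A tilde marks the quantities of Section \ref{sec:process} formed with
$(m,\delta,\gamma)$ in place of $(n,d,\beta)$. As in \citet{baran}, we use that
the covariance matrix of the observations is the Kronecker product
$C\otimes\widetilde C$. Let $\mathbf 1$ denote a vector of ones and put
$w:=(id-c)_{i=0}^k$. By \eqref{form}, $\mathbf 1$ and $w$ are orthogonal in the
inner product defined by $C^{-1}$, with squared norms $1+k\tau$ and
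$(1+k\tau)v$. The mean vector of the observations is
\begin{equation*}
(\alpha_0+c\alpha_1+\tilde c\alpha_2)\,\mathbf 1\otimes\mathbf 1
+\alpha_1\,w\otimes\mathbf 1+\alpha_2\,\mathbf 1\otimes\tilde w,
\end{equation*}
and its three terms are orthogonal with respect to
$C^{-1}\otimes\widetilde C^{-1}$. So the quadratic form of the FIM is $LQ$,
where
\begin{equation*}
L:=(1+k\tau)(1+\tilde k\tilde\tau),\qquad
Q:=(\alpha_0+c\alpha_1+\tilde c\alpha_2)^2+v\alpha_1^2+\tilde v\alpha_2^2.
\end{equation*}
Thus $\mathcal D(d,\delta)=L^3v\tilde v$, which is strictly increasing in each
variable by \ref{app:exist}.

The values of $Q$ at the coordinate vectors show that its largest eigenvalue is
at least $\max\{1,v,\tilde v\}$. Its values at $(1,0,0)$, $(-c,1,0)$ and
$(-\tilde c,0,1)$, all of length at least one, show that its smallest eigenvalue
is at most $\min\{1,v,\tilde v\}$. Hence
\begin{equation*}
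\mathcal K(d,\delta)\geq\max\{v,\,1/v,\,\tilde v,\,1/\tilde v\}.
\end{equation*}
Since $v$ and $\tilde v$ increase from $0$ to $\infty$, the sublevel sets of the
continuous function $\mathcal K$ are compact subsets of $(0,\infty)^2$, and the
minimum is attained. \proofend

\begin{thebibliography}{99}

\bibitem[Baran(2017)]{baran} Baran, S. (2017) K-optimal designs for parameters
of shifted Ornstein-Uhlenbeck processes and sheets. {\em J. Statist. Plann.
Inference\/} {\bf 186}, 28--41. Numbering as in arXiv:1604.05489.

\bibitem[Chipman(1979)]{chipman} Chipman, J. S. (1979) Efficiency of
least-squares estimation of linear trend when residuals are autocorrelated.
{\em Econometrica\/} {\bf 47}, 115--128.

\bibitem[Dette {\em et al.\/}(2008)]{dkp} Dette, H., Kunert, J. and
Pepelyshev, A. (2008) Exact optimal designs for weighted least squares analysis
with correlated errors. {\em Statist. Sinica\/} {\bf 18}, 135--154.

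\bibitem[Kise\v l\'ak and Stehl\'{\i}k(2008)]{ks} Kise\v l\'ak, J. and
Stehl\'{\i}k, M. (2008) Equidistant D-optimal designs for parameters of
Ornstein-Uhlenbeck process. {\em Statist. Probab. Lett.\/} {\bf 78}, 1388--1396.

\bibitem[Lee and Lund(2004)]{ll} Lee, J. and Lund, R. (2004) Revisiting simple
linear regression with autocorrelated errors. {\em Biometrika\/} {\bf 91},
240--245.

\bibitem[Mar\'echal {\em et al.\/}(2015)]{myz} Mar\'echal, P., Ye, J. and
Zhou, J. (2015) K-optimal design via semidefinite programming and entropy
optimization. {\em Math. Oper. Res.\/} {\bf 40}, 495--512.

\bibitem[Parzen(1961)]{parzen} Parzen, E. (1961) An approach to time series
analysis. {\em Ann. Math. Statist.\/} {\bf 32}, 951--989.

\bibitem[Prais and Winsten(1954)]{pw} Prais, S. J. and Winsten, C. B. (1954)
Trend estimators and serial correlation. Cowles Commission Discussion Paper,
Statistics No. 383, Chicago.

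\bibitem[Pukelsheim(1993)]{puk} Pukelsheim, F. (1993) {\em Optimal Design of
Experiments.\/} Wiley, New York.

\bibitem[Rempel and Zhou(2014)]{rz} Rempel, M. F. and Zhou, J. (2014) On exact
K-optimal designs minimizing the condition number. {\em Comm. Statist. Theory
Methods\/} {\bf 43}, 1114--1131.

\bibitem[Ye and Zhou(2013)]{yz} Ye, J. and Zhou, J. (2013) Minimizing the
condition number to construct design points for polynomial regression models.
{\em SIAM J. Optim.\/} {\bf 23}, 666--686.

\bibitem[Zagoraiou and Baldi Antognini(2009)]{zba} Zagoraiou, M. and Baldi
Antognini, A. (2009) Optimal designs for parameter estimation of the
Ornstein-Uhlenbeck process. {\em Appl. Stoch. Models Bus. Ind.\/} {\bf 25},
583--600.

\end{thebibliography}
\end{document}
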